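\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Optimal Regret for Bandit Resource Allocation with Holding Costs:\\
Uniformly Fast Policies Exist Exactly up to Irrationality Exponent Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper identifies a limit to the logarithmic regret theory of multi-armed
bandits that consume a resource replenished at a constant rate. Burnetas,
Kanavetas and Katehakis developed that theory for rational data and free
carry-over of unused resources. We show that these two assumptions cannot both
be dropped. For rational consumptions that take at least three values, an
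irrational rate, and a strictly convex quadratic holding cost, however small,
we derive a lower bound for the regret of every feasible policy and construct a
policy that matches it up to a constant factor. The bound is an explicit
function of the continued fraction of the rate. Uniformly fast policies exist
if and only if the irrationality exponent $\omega$ of the rate is at most $3$.
For $\omega>3$ the optimal regret exponent is $\frac12-\frac{3}{2\omega}$,
although a controller who knows the means has bounded regret.
\end{abstract}

\section{Introduction}

Consider a controller who activates one of $k$ bandits in each period. An
activation returns a random reward with unknown mean and uses a known amount of
a resource. The resource arrives at a constant rate $\rho$, whatever is not
used stays in stock, and the stock may never be negative. \citet{bkk17,bkk18}
study this model with one and with several resources. Following \citet{lr85}
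and \citet{bk96}, they call a feasible policy uniformly fast (f-UF) if its
regret is $o(n^a)$ for every $a>0$ and every parameter $\theta$. They prove an
asymptotic lower bound $M(\theta)\log n$ for such policies, and give conditions
under which a block policy attains it. Their blocks rest on two assumptions:
the data are rational, and stock is carried forward free of charge.

Each assumption by itself looks like a convenience. Without a holding cost,
logarithmic regret needs no arithmetic condition, cf.\ \citet{ety25}. With
rational data and a growing holding cost only finitely many stock levels
matter, and logarithmic regret is well understood for finite Markov decision
processes, cf.\ \citet{bk97}, \citet{ortner10} and \citet{tp21}.

We show that when both assumptions are removed the class of f-UF policies can
be empty, and we determine when this happens. Let $q_0,q_1,\ldots$ be the
continued fraction denominators of $\rho$. Under a quadratic holding cost, the
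smallest order of regret that one policy can achieve at every $\theta$ is
\begin{equation}\label{eq:Lambda}
\Lambda(n)=\log n+\sum_{j:\ q_j^2\le n}
\frac{\min\{\sqrt n,\ (q_jq_{j+1})^{1/3}\}}{q_j}.
\end{equation}
This holds for every vector of rational consumptions with at least three
distinct values. The order is $\log n$ for algebraic rates, and it reaches
$n^{1/2-o(1)}$ for Liouville rates.

Regret under resource constraints has been studied widely, cf.\ \citet{bks18},
\citet{lkc19} and their references. Lower bounds of order $\sqrt n$ are known
for replenished resources with random consumption or demand, cf.\ \citet{kk22}
and \citet{chen26}. \citet{ks10} proved a dichotomy between nearly logarithmic
and square root regret for bandits on metric spaces. For a bandit with iid
covariates, \citet{gz09} showed that the minimax regret is bounded, logarithmic
or polynomial according to how the covariates concentrate near a decision
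threshold.

A first difference from this work is the source of the loss. Here the bandits
are finitely many, there are no covariates, and the stock dynamics are known,
deterministic and time homogeneous. Unlike the square root losses under random
consumption, ours disappears when the means are known. We show that the
fractional part of the stock acts as a covariate. The lower bound then uses the
threshold viewpoint of Goldenshluger and Zeevi, with nested intervals in the
spirit of Kleinberg and Slivkins.

A second difference is that the problem with known means is no longer a finite
linear program. Our main tool is a regeneration property: every long optimal
schedule nearly empties the stock whenever the fractional part of $t\rho$ is
small. This plays the role of the zero inventory points of \citet{ww58}. In
max-plus terms it is a memory loss property, cf.\ \citet{mairesse97} and
\citet{merlet10}, which we prove for products driven by an irrational rotation
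and for all parameter values.

Section 2 gives the model and the regeneration property. The lower bound is
Theorem \ref{th:lb}, and Theorem \ref{th:ub} shows that a block policy attains
it. Section 4 computes the regret exponent, works out an example with three
bandits, and treats other reward distributions. The proofs of the lemmas and of
Proposition \ref{prop:regen} are in the appendix.

\section{Model Formulation}

There are $k$ independent bandits. Activations of bandit $\alpha$ yield iid
Normal rewards with unknown mean $\theta_\alpha$ and known variance
$\sigma_\alpha^2>0$, where $\theta\in\Theta=(0,\infty)^k$. Each activation of
$\alpha$ uses a known rational amount $c^\alpha$ of one resource. In each
period $\rho$ units are added, with
$\min_\alpha c^\alpha<\rho<\max_\alpha c^\alpha$. Let $A_t$ and $X_t$ be the
bandit activated and the reward observed in period $t$. The stock at the end of
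that period is
\[
s_t=t\rho-\sum_{u\le t}c^{A_u}.
\]
An adaptive, possibly randomized, policy is \emph{feasible} if $s_t\ge0$ for
all $t$ on every sample path. In period $t$ the controller earns $X_t-H(s_t)$,
where
\[
H(s)=h_1s+h_2s^2 .
\]
The one resource model of \citet{bkk18} has $H=0$ and rational $\rho$. We
assume instead that \emph{$\rho$ is irrational, $h_1\ge0$, $h_2>0$, and the
$c^\alpha$ take at least three distinct values}.

Subtracting a constant from $\rho$ and from all $c^\alpha$, and changing the
unit of the resource, we may assume that $0=c^1\le\cdots\le c^k$ are integers
with greatest common divisor $1$. The $q_j$ in \eqref{eq:Lambda} refer to the
rate so normalized. Under every policy, $s_t$ then has fractional part
$x_t=\{t\rho\}$, which we call the \emph{phase}. We often use that the orbits
of an irrational rotation are equidistributed, uniformly in the starting point.

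The letters $C$ and $\gamma$ denote positive constants that may change from
line to line. They may depend on the model data and on the bound $r$ introduced
below, but not on time or on the policy.

\subsection{Optimal Solution Under Known Parameters}

A \emph{path} of length $m$ from a stock $s_0\ge0$ is a sequence of bandits
$a_1,\ldots,a_m$ whose stocks $s_u=s_{u-1}+\rho-c^{a_u}$ are nonnegative. Its
\emph{endpoints} are $s_0$ and $s_m$, and its \emph{value} is
$\sum_{u=1}^m(\theta_{a_u}-H(s_u))$. Let $W_m(s,s')$ be the largest value of a
path of length $m$ from $s$ to $s'$, and call a path \emph{optimal} if it
attains this value. Subpaths of optimal paths are optimal. We write
$U(t,t')=W_{t'-t}(x_t,x_{t'})$.

\begin{lemma}\label{lem:connect}
For each $Y\ge1$ there is $m_0(Y)$ with the following property. If
$m\ge m_0(Y)$, $s,s'\in[0,Y]$ and $s-s'+m\rho\in\mathbb Z$, then some path of
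length $m$ from $s$ to $s'$ activates every bandit.
\end{lemma}

Put $m_0=m_0(1)$. In the next two statements $r$ is a positive integer, and the
constants are uniform over $\theta\in[0,r]^k$.

\begin{lemma}\label{lem:high}
There are constants $Y_0\ge1$ and $C$ such that the following hold.

(i) A path of length $m\ge m_0$ from any $s$ to any $s'$ has value at most
$W_m(\{s\},\{s'\})+C$. If $s_1,\ldots,s_m>Y_0$, its value is at most
$W_m(\{s\},\{s'\})-m$.

(ii) For each $Y$ there is $m_1(Y)$ such that an optimal path with endpoints at
most $Y$ has $s_u\le Y_0$ at all times $u$ at distance at least $m_1(Y)$ from
both ends.
\end{lemma}

\begin{proposition}\label{prop:regen}
There are $\eta_r\in(0,1)$ and, for each $Y$, an integer $b(r,Y)$ with the
following property. An optimal path with endpoints at most $Y$ has $s_u<1$ at
every time $u$ that satisfies $\{s_u\}<\eta_r$ and is at distance at least
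$b(r,Y)$ from both ends.
\end{proposition}

Proposition \ref{prop:regen} supplies the blocks that rationality no longer
provides. A \emph{block} is the stretch between two consecutive times with
phase below $\eta_r$. Its phase is the phase $x$ at its start. Block lengths
$\ell$ are bounded. Hence $[0,\eta_r)$ splits into finitely many intervals,
closed on the left and open on the right, on each of which $\ell$ and the
integers $\lfloor x+u\rho\rfloor$, $u\le\ell$, are constant. We call these
intervals \emph{cells}.

A \emph{pattern} $w$ of a cell is a path of length $\ell$ from $x$ to
$\{x+\ell\rho\}$. The set of patterns is the same for all $x$ in the cell. It
is nonempty, by Proposition \ref{prop:regen} applied to a long optimal path.
Let $T(w)$ be the vector of activation counts of $w$. The differences
$e_u=s_u-x$ do not depend on $x$, and the value of $w$ is
\begin{equation}\label{eq:affine}
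v(w,x,\theta)=T(w)\cdot\theta-2h_2x\sum_{u=1}^{\ell}e_u
-\sum_{u=1}^{\ell}(h_1e_u+h_2e_u^2)-\ell H(x).
\end{equation}
Thus the values of two patterns of a cell differ by an affine function of
$(x,\theta)$. Let $v^*(x,\theta)=\max_wv(w,x,\theta)$. For $\theta\in[0,r]^k$,
an optimal path with endpoints at most $Y$ consists of two end pieces of
bounded length and, between them, an optimal pattern in each block.

\medskip\noindent{\bf Remark 1}
An optimal path need not concentrate on two bandits, as a basic solution of the
linear program does. At the start $t$ of a block, an optimal path from $0$ has
consumed exactly $\lfloor t\rho\rfloor$ units. Over block starts this number
visits every residue class modulo any fixed integer, with bounded gaps. So if
the consumptions are $0,2,3$, all three bandits are used with positive
frequency, whatever their means.

\section{Optimal Policies Under Unknown Parameters}

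\subsection{The Regret Function}

Let $V_n(\theta)=\max_{s'}W_n(0,s')$ be the best expected net reward in $n$
periods when $\theta$ is known. The regret of a feasible policy $\pi$ is
\[
R_\pi(\theta,n)=V_n(\theta)-E_\theta\sum_{t=1}^n\bigl(X_t-H(s_t)\bigr).
\]
It is the expected amount by which the value of the realized path falls short
of $V_n(\theta)$. For $H=0$ it differs by $O(1)$ from the regret of
\citet{bkk18}. A feasible policy is f-UF if $R_\pi(\theta,n)=o(n^a)$ for all
$a>0$ and all $\theta\in\Theta$.

A controller who knows $\theta$ can move to the start of a block and use
optimal patterns from then on. By Lemma \ref{lem:high}(i) and Proposition
\ref{prop:regen}, this one schedule has bounded regret over all horizons. The
bounds below therefore measure the cost of learning alone.

We use three standard facts on the convergents $p_j/q_j$ of $\rho$, cf.\
\citet[Chapter 1]{bugeaud04}:
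\begin{equation}\label{eq:cf}
\Bigl|\rho-\frac{p_j}{q_j}\Bigr|<\frac1{q_jq_{j+1}},\qquad
\operatorname{dist}(u\rho,\mathbb Z)>\frac1{2q_j}\ \ (0<u<q_j),\qquad
q_{j+2}\ge2q_j .
\end{equation}
By the last one, the sum in \eqref{eq:Lambda} has $O(\log n)$ terms.

\subsection{Lower Bound for the Regret}

The next lemma finds a decision that depends on the phase through a threshold,
and shows that the threshold moves with $\theta$.

\begin{lemma}\label{lem:threshold}
There are an integer $r$, a nonempty open set $O\subset(0,r)^k$, an affine
function $\tau$ with $\tau(O)\subset(0,\eta_r)$, a vector $\xi$ with
$\tau(\theta+\lambda\xi)=\tau(\theta)+\lambda$, and $\kappa>0$, such that for
every $\theta\in O$ the slope of the convex function
$\lambda\mapsto v^*(\tau(\theta),\theta+\lambda\xi)$ jumps by at least $\kappa$
at $\lambda=0$.
\end{lemma}

Fix these objects and a feasible policy $\pi$. For a large integer $N$ we
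define the loss $f_N$ of the realized path in the periods $(N,2N]$. Call $N$
\emph{regular} if the stock is at most $Y_0$ at some time in $(N,5N/4]$ and at
some time in $(7N/4,2N]$. In that case let $t$ and $t'$ be the first such times
in the two intervals, and put
\[
f_N(\theta)=W_{t'-t}(s_t,s_{t'})
-\sum_{u=t+1}^{t'}\bigl(\theta_{A_u}-H(s_u)\bigr)\ \ge0 .
\]
Otherwise put $f_N(\theta)=\sqrt N$. For any set $\mathcal N$ of large integers
$N\le n/4$ whose intervals $(N,2N]$ are disjoint,
\begin{equation}\label{eq:sumf}
R_\pi(\theta,n)\ge\frac12\sum_{N\in\mathcal N}E_\theta f_N(\theta)-C,
\qquad\theta\in O .
\end{equation}
To see this, let $D\ge0$ be the shortfall of the realized path from
$V_n(\theta)$. Replacing its pieces $(t,t']$ by optimal ones shows that the
regular terms $f_N(\theta)$ sum to at most $D$. If $N$ is the largest element
that is not regular, the stock exceeds $Y_0$ for at least $N/4-1$ consecutive
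periods. Lemma \ref{lem:high}(i), applied before, during and after these
periods, gives $D\ge N/4-C$. So the remaining terms sum to at most
$4\sqrt N\le D+C$.

Now take any segment in $O$ parallel to $\xi$. Parametrize it as
$\theta(\lambda)$, $\lambda\in I$, so that $\tau(\theta(\lambda))=\lambda$, and
put $F_N(\lambda)=E_{\theta(\lambda)}f_N(\theta(\lambda))$.

\begin{proposition}\label{prop:epoch}
Let $N$ be large, $\epsilon=N^{-1/2}$ and
$[g-3\epsilon,g+3\epsilon]\subset I$. Let $\nu(g)$ be the number of times
$u\in(4N/3,5N/3]$ with $|x_u-g|\le\epsilon$. Then
$F_N\ge\gamma\,\nu(g)\,\epsilon$ throughout at least one of the two intervals
$g\pm[2\epsilon,3\epsilon]$. The constant $\gamma$ does not depend on $\pi$,
$N$, $g$ or the segment.
\end{proposition}

\begin{proof}
Fix a realized path for which $N$ is regular. By Proposition \ref{prop:regen},
$W_{t'-t}(s_t,s_{t'})$ is the sum of $v^*(x_u,\theta)$ over the blocks that
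start in $(4N/3,5N/3]$, plus the optimal values of the two remaining pieces.
Each summand is convex in $\theta$. Each time counted by $\nu(g)$ starts a
block, because $I\subset(0,\eta_r)$. By Lemma \ref{lem:threshold}, the slope of
the nonnegative convex function $\lambda\mapsto f_N(\theta(\lambda))$ therefore
increases by at least $\kappa\nu(g)$ across $[g-\epsilon,g+\epsilon]$. It is at
least $\kappa\nu(g)/2$ on the right of this interval, or at most
$-\kappa\nu(g)/2$ on the left. Hence
\[
f_N(\theta(\lambda))\ge\min\{\kappa/2,1\}\,\nu(g)\,\epsilon
\]
throughout one of the intervals $g\pm[2\epsilon,3\epsilon]$. If $N$ is not
regular, this holds on both.

So for one of the two intervals, the event $\mathcal A$ that the inequality
holds throughout it has $P_{\theta(g)}(\mathcal A)\ge1/2$. This event is
determined by the first $2N$ periods. Let $|\lambda-g|\le3\epsilon$, and let
$L$ be the likelihood ratio of $\theta(g)$ to $\theta(\lambda)$ over these
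periods. Conditioning on one observation at a time gives
\begin{equation}\label{eq:chi}
E_{\theta(\lambda)}L^2\le
\exp\Bigl(2N\cdot9\epsilon^2\max_\alpha\xi_\alpha^2/\sigma_\alpha^2\Bigr)=C.
\end{equation}
By the Cauchy--Schwarz inequality,
$P_{\theta(\lambda)}(\mathcal A)\ge1/(4C)$.
\end{proof}

\begin{theorem}\label{th:lb}
There are a nonempty open set $O\subset\Theta$ and $\gamma>0$ such that, for
every feasible policy $\pi$ and every infinite set $\mathcal H$ of horizons,
\[
\limsup_{n\to\infty,\ n\in\mathcal H}\frac{R_\pi(\theta,n)}{\Lambda(n)}
\ge\gamma
\]
for all $\theta$ in a dense $G_\delta$ subset of $O$.
\end{theorem}

\begin{proof}
Fix a segment as above and let
$R^*(n)=\sup_{\lambda\in I}R_\pi(\theta(\lambda),n)$. Below, $C_I$ may depend
on the segment, while $\gamma$ does not.

\emph{The logarithmic term.} Apply Proposition \ref{prop:epoch} to all
multiples $g$ of $2\epsilon$ in the middle half of $I$. The intervals
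$g\pm[2\epsilon,3\epsilon]$ have disjoint interiors. For large $N$,
equidistribution gives $\sum_g\nu(g)\ge N|I|/10$. Hence
$\int_IF_N\ge\gamma|I|$. Averaging \eqref{eq:sumf} over $I$, with $N$ running
over the large powers of two up to $n/4$, gives
\begin{equation}\label{eq:lblog}
R^*(n)\ge\gamma\log n-C_I .
\end{equation}

\emph{The arithmetic term.} Let $j_0$ be large, depending on $I$. Let $J$ be
the set of $j\ge j_0$ with $q_j^2\le n$ and $q_j^2\le q_{j+1}$. For $j\in J$
put
\[
N_j=\Bigl\lfloor\tfrac14\min\{n,(q_jq_{j+1})^{2/3}\}\Bigr\rfloor,
\qquad\epsilon_j=N_j^{-1/2}.
\]
Then $q_j^2/9\le N_j\le q_{j+1}$. So the intervals $(N_j,2N_j]$ are disjoint,
and
\[
19/q_{j+1}\le\epsilon_j\le3/q_j .
\]
For $u\le2N_j$, \eqref{eq:cf} gives
$|u\rho-up_j/q_j|\le2N_j/(q_jq_{j+1})\le\epsilon_j$. Since $p_j$ and $q_j$ are
coprime, every multiple $g$ of $1/q_j$ allowed in Proposition \ref{prop:epoch}
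has $\nu(g)\ge N_j/(4q_j)$.

Any subinterval of $I$ of length at least $19/q_j$ contains
$[g-3\epsilon_j,g+3\epsilon_j]$ for such a $g$. It therefore contains an
interval of length $\epsilon_j$ on which $F_{N_j}\ge\gamma\sqrt{N_j}/q_j$. This
smaller interval is long enough to repeat the argument with the next element of
$J$. Going through $J$ in increasing order, we find one $\lambda$ at which all
these bounds hold. By \eqref{eq:sumf},
\begin{equation}\label{eq:lbar}
R^*(n)\ge\gamma\sum_{j\in J}
\frac{\min\{\sqrt n,(q_jq_{j+1})^{1/3}\}}{q_j}-C .
\end{equation}

The terms of \eqref{eq:Lambda} with $q_{j+1}<q_j^2$ are at most $1$ each, and
those with $j<j_0$ sum to at most $C_I$. Thus \eqref{eq:lblog} and
\eqref{eq:lbar} give $R^*(n)>\gamma\Lambda(n)$ for all large $n$. The segment
was arbitrary and $R_\pi(\cdot,n)$ is continuous. So for each $n_1$ the set
\[
\{\theta\in O:\ R_\pi(\theta,n)>\gamma\Lambda(n)
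\text{ for some }n\in\mathcal H,\ n\ge n_1\}
\]
is open and dense in $O$. Baire's theorem completes the proof.
\end{proof}

\subsection{A Block Policy}

The policy works in epochs. Epoch $i$ consists of the periods $(N,2N]$ with
$N=2^i$, and it begins and ends with stock below $1$. Fix $i_0\ge2$ with
$2^{i_0}\ge2i_0m_0$. Fill the first $2^{i_0}$ periods with $i_0$ paths from
Lemma \ref{lem:connect}, each with endpoints below $1$.

At the start of epoch $i\ge i_0$, let $T_\alpha$ be the number of past
activations of $\alpha$ and $\hat\theta_\alpha$ their sample mean. Define
\[
\theta^+_\alpha=\hat\theta_\alpha+4\sigma_\alpha\sqrt{\frac{\log N}{T_\alpha}},
\qquad
\theta^-_\alpha=\max\Bigl\{0,\ \hat\theta_\alpha
-6\sigma_\alpha\sqrt{\frac{\log(2N/T_\alpha)}{T_\alpha}}\Bigr\}.
\]
The second width has the form introduced by \citet{ab09}, used here for a lower
confidence bound (LCB). Let $\delta_i$ be the longest arc left free on the
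circle by $\lfloor\sqrt N/2\rfloor$ consecutive phases, and let
$d_i=\lfloor\min\{i,1/\delta_i\}\rfloor$. Then $\delta_i\downarrow0$ and
$d_i\uparrow\infty$.

\medskip\noindent
\fbox{\begin{minipage}{0.96\linewidth}
\textbf{BLOCK LCB POLICY $\pi^0$, EPOCH $i$:}

\smallskip
{\bf Step 1} For the first $m_0$ periods, plan a path that activates every
bandit and ends with stock below $1$.

\smallskip
{\bf Step 2} For the remaining periods, plan a path to stock $x_{2N}$ that is
optimal for $\theta^-$. Let $r$ be the least positive integer with
$r\ge\max_\alpha\theta^+_\alpha$, and form blocks using $\eta_r$.

\smallskip
{\bf Step 3} In the middle third of the epoch mark $kd_i$ disjoint windows of
$\lfloor\sqrt N\rfloor$ periods, and assign $d_i$ of them to each bandit. (Skip
this step if they do not fit, or come within $b(r,1)$ of an end of the path of
Step 2.) In a window assigned to $\alpha$, minimize the score
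\[
v^*(x,\theta^-)-v(w,x,\theta^+)
\]
over the phases $x$ of blocks inside the window and their patterns $w$ that
contain $\alpha$. If the minimum exists and is at most $1/i$, put the
minimizing pattern in the minimizing block. Call this block a \emph{probe}.

\smallskip
{\bf Step 4} Execute the plan.
\end{minipage}}
\medskip

Since $\theta^-\in[0,r]^k$, Proposition \ref{prop:regen} shows that Step 3 only
replaces one pattern by another. So $\pi^0$ is feasible. Step 1 ensures
$T_\alpha\ge i$ at the start of epoch $i$.

In words, the main schedule is pessimistic, so it avoids bandits whose means
are poorly known. A bandit that may still be useful is tried a few times, at
the phases where trying it costs least.

\subsection{Regret of the Block Policy}

We need a counting lemma and a maximal inequality. For
$q_j\le\sqrt N<q_{j+1}$ put
\[
\Psi(N)=1+\min\{\sqrt N/q_j,\ q_{j+1}/N\}.
\]

\begin{lemma}\label{lem:count}
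An interval of length $N^{-1/2}$ contains at most $6\sqrt N\,\Psi(N)$ of any
$N$ consecutive phases. Moreover $\sum_{2^i\le2n}\Psi(2^i)\le C\Lambda(n)$ for
$n\ge2$.
\end{lemma}

\begin{lemma}\label{lem:Z}
Let $\bar X_{\alpha,m}$ be the mean of the first $m$ rewards of bandit
$\alpha$, and let
\[
Z_N=\sqrt N\max_{\alpha,\ m\le N}\Bigl(|\bar X_{\alpha,m}-\theta_\alpha|
-6\sigma_\alpha\sqrt{\log(2N/m)/m}\Bigr)_+ .
\]
Then $\sup_NE_\theta Z_N^2<\infty$.
\end{lemma}

\begin{theorem}\label{th:ub}
For every $\theta\in\Theta$,
\[
\limsup_{n\to\infty}\frac{R_{\pi^0}(\theta,n)}{\Lambda(n)}<\infty .
\]
\end{theorem}

\begin{proof}
Fix $\theta$. Constants may now depend on it. Let $L_i\ge0$ be $U(N,2N)$ minus
the value of the path executed in epoch $i$. For large $n$ let $n'$ be the
power of two in $[2n,4n)$. By Lemma \ref{lem:high}(i), $V_n\le U(0,n)+C$, and
the executed path earns at most $U(n,n')+C$ in $(n,n']$. Also
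$U(0,n)+U(n,n')\le U(0,n')$, and the same lemma bounds $U(0,n')$ epoch by
epoch. Hence
\begin{equation}\label{eq:epochs}
R_{\pi^0}(\theta,n)\le\sum_{i\ge i_0:\ 2^i<2n}E_\theta L_i+C\log n .
\end{equation}

\emph{(a) Gaps.} For $r\ge\max_\alpha\theta_\alpha$, define the \emph{gap} of a
pattern by $\Delta(w,x)=v^*(x,\theta)-v(w,x,\theta)$. By \eqref{eq:affine} it
is convex and piecewise linear in $x$ on the cell of $w$.

Call a bandit \emph{active} if it occurs in a pattern whose gap vanishes on an
interval of positive length. Call a set $S$ of bandits \emph{sufficient} if
every phase in $[0,\eta_r)$ has an optimal pattern that uses only bandits of
$S$. The active bandits form a sufficient set, since for each $x$ some pattern
is optimal on an interval $[x,x+\delta)$. If $S$ is not sufficient, there is an
interval of phases on which all patterns that use only $S$ have gap at least
some $\gamma>0$.

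Neither notion depends on $r$. Indeed, consider optimal paths with endpoints
below $1$, and note that no phase is repeated along a path. A bandit is active
if and only if such paths can use it arbitrarily often. A set $S$ is sufficient
if and only if there are arbitrarily long such paths with a bounded number of
activations outside $S$.

For a sufficient set $S$ put
\[
e(S)=\max_\alpha(\theta^-_\alpha-\theta_\alpha)_+
+\max_{\alpha\in S}(\theta_\alpha-\theta^-_\alpha)_+ .
\]
At a phase $x$, let $w$ be optimal for $\theta^-$, and let $w^*$ be optimal for
$\theta$ and use only $S$. Then
$v^*(x,\theta)-Ce(S)\le v(w^*,x,\theta^-)\le v(w,x,\theta^-)
\le v(w,x,\theta)+Ce(S)$. Therefore
\begin{equation}\label{eq:stab}
|v^*(x,\theta^-)-v^*(x,\theta)|\le Ce(S),\qquad\Delta(w,x)\le Ce(S).
\end{equation}

\emph{(b) The good event.} Let $G_i$ be the event that
$|\bar X_{\alpha,m}-\theta_\alpha|\le4\sigma_\alpha\sqrt{\log(2^j)/m}$ for all
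$\alpha$, all $j\in[(i-1)/2,i]$ and all $m\le2^j$. The Normal tail bound gives
$P_\theta(G_i^c)=O(N^{-7/2})$. The stock in epoch $i$ is at most $1+\rho N$, so
$L_i\le CN^3$, and $G_i^c$ contributes $O(1)$ to $E_\theta L_i$.

From now on $i$ is large and $G_i$ holds. All $o(\cdot)$ terms are uniform on
$G_i$. In each epoch $j\in[(i-1)/2,i]$ we have
$\theta_\alpha\le\theta_\alpha^+\le\theta_\alpha+C$, because $T_\alpha\ge j$.
So $\theta\in[0,r]^k$, and $r$ lies in a fixed finite set. In particular only
finitely many cells and patterns occur, and Step 3 is not skipped. We also have
\begin{equation}\label{eq:over}
\theta^-_\alpha\le\theta_\alpha+o(1/j).
\end{equation}
Indeed, if $T_\alpha\le2^{j/2}$ then $\theta^-_\alpha\le\theta_\alpha$, since
$6/\sqrt2>4$. Otherwise the estimation error is $O(2^{-j/4}\sqrt j)$. Finally,
by Proposition \ref{prop:regen}, $L_i$ is at most $C$ plus the sum of the gaps
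of the patterns executed in epoch $i$.

\emph{(c) Accuracy of $\theta^-$.} In each of these epochs $j$, a window
assigned to an active bandit $\alpha$ contains a block with a pattern of gap
zero that uses $\alpha$. Its score is at most $o(1/j)$, by \eqref{eq:over} and
$\theta^+\ge\theta$. So $\alpha$ is activated at least $d_j$ times in epoch
$j$. Hence $T_\alpha/i\to\infty$ for all active $\alpha$, at the start of
epochs $i-1$ and $i$. In both epochs \eqref{eq:stab}, applied to the set of
active bandits, holds with right sides $o(1)$.

Let $S=\{\alpha:T_\alpha\ge\gamma_0N\}$ at the start of epoch $i$. We claim
that $S$ is sufficient if the constant $\gamma_0$ is small enough. Suppose not.
By (a) and equidistribution, epoch $i-1$ has at least $\gamma N$ blocks in
which all patterns that use only $S$ have gap at least $\gamma$. Here $\gamma$
is uniform over the finitely many pairs $(S,r)$. Outside the at most $ki$
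probes, the executed patterns had gap $o(1)$. So bandits outside $S$ were
activated at least $\gamma N-ki$ times, which is impossible for
$\gamma_0<\gamma/(2k)$. By the definitions of $S$ and $Z_N$,
\begin{equation}\label{eq:acc}
e(S)\le C(1+Z_N)/\sqrt N\quad\text{in epoch }i.
\end{equation}

\emph{(d) Blocks that are not probes.} Let $\mathcal F$ be the finite set of
endpoints of the linear pieces of all functions $\Delta(w,\cdot)$. Whenever
$\Delta(w,x)>0$ we have
$\Delta(w,x)\ge\gamma\operatorname{dist}(x,\mathcal F)$. By \eqref{eq:stab} and
\eqref{eq:acc}, the blocks with a positive gap have phases in a union of
$C(1+Z_N)$ intervals of length $N^{-1/2}$. By Lemma \ref{lem:count}, their gaps
sum to at most $C(1+Z_N)^2\Psi(N)$.

\emph{(e) Probes.} Let $p(w)$ be the infimum of $\Delta(w,\cdot)$ over its
cell. The score of $(w,x)$ equals
\begin{equation}\label{eq:score}
\Delta(w,x)-T(w)\cdot(\theta^+-\theta)
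+\bigl(v^*(x,\theta^-)-v^*(x,\theta)\bigr).
\end{equation}
The middle term does not depend on $x$. Each point of a cell is within
$2\delta_i$ of the phase of a block of that cell inside the window. Since a
probe $(w,x)$ minimizes the score,
\[
\Delta(w,x)\le p(w)+C\delta_i+C(1+Z_N)/\sqrt N .
\]
Over the at most $kd_i$ probes, the last two terms sum to at most $C(1+Z_N)$.

Let $B_i$ be the number of probes with $p(w)>0$, and put $B_i=0$ outside $G_i$.
There are finitely many positive values $p(w)$. The score of a probe is at most
$1/i$, and the last term of \eqref{eq:score} is $o(1)$ by (c). So such a probe
has $T(w)\cdot(\theta^+-\theta)\ge\gamma$, and it contains a bandit with
$T_\alpha\le Ci$. Charge the probe to that bandit. Each charged probe increases
$T_\alpha$, and epoch $i$ has at most $ki$ probes. Hence the sum of $B_i$ over
the large $i\le i'$ is at most $k(C+k)i'$ on every sample path.

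Together with Lemma \ref{lem:Z}, these bounds give
$E_\theta L_i\le C\Psi(2^i)+CE_\theta B_i$ for large $i$. The theorem follows
from \eqref{eq:epochs} and Lemma \ref{lem:count}.
\end{proof}

\noindent{\bf Remark 2}
Both hypotheses behind Lemma \ref{lem:threshold} are needed. The proof of
Theorem \ref{th:ub} remains valid if $h_2=0<h_1$, or if the consumptions take
only the values $0$ and $1$. In the first case all gaps are constant on cells,
by \eqref{eq:affine}. In the second, a pattern that is optimal for any
parameter uses each unit as soon as it is available, so its gap is again
constant. The $o(1)$ gaps in (c) are then zero, part (d) contributes nothing,
and $\pi^0$ has regret $O(\log n)$ for every irrational $\rho$.

\section{Applications}

\subsection{Existence of Uniformly Fast Policies}

The irrationality exponent $\omega\in[2,\infty]$ of $\rho$ is the supremum of
the $a$ for which $|\rho-p/q|<q^{-a}$ has infinitely many solutions. It equals
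$1+\limsup_j\log q_{j+1}/\log q_j$, and the normalization in Section 2 does not
change it.

\begin{corollary}\label{cor:main}
(i) Let $\beta_n>0$. A feasible policy with $R_\pi(\theta,n)=O(\beta_n)$ at
every $\theta\in\Theta$ exists if and only if $\Lambda(n)=O(\beta_n)$.

(ii) We have
\[
\limsup_{n\to\infty}\frac{\log\Lambda(n)}{\log n}
=\max\Bigl\{0,\ \frac12-\frac3{2\omega}\Bigr\}.
\]
An f-UF policy exists if and only if $\omega\le3$. If $\omega<3$, the optimal
order is $\log n$.
\end{corollary}

\begin{proof}
For (i), use Theorem \ref{th:ub} in one direction. In the other, use Theorem
\ref{th:lb} along horizons with $\Lambda(n)/\beta_n\to\infty$.

For (ii), the $j$th term of \eqref{eq:Lambda} is $\sqrt m/q_j$ with
$m=\min\{n,(q_jq_{j+1})^{2/3}\}$. If $a>\max\{\omega,3\}$, then
$q_j\ge m^{3/(2a)}$ for large $j$, and the term is at most $n^{1/2-3/(2a)}$. If
$3<a<\omega$, then $q_jq_{j+1}\ge q_j^a$ for infinitely many $j$. For such $j$
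and $n=\lceil(q_jq_{j+1})^{2/3}\rceil$, the term is present and is at least
$\frac12n^{1/2-3/(2a)}$. This proves the formula, and the statement on f-UF
policies follows from the two theorems. If $\omega<3$, all terms with large $j$
are at most $1$.
\end{proof}

We have $\omega=2$ for almost every rate and, by Roth's theorem, for every
algebraic irrational rate. The rates with $\omega>3$ form a residual set, which
has Hausdorff dimension $2/3$ by the Jarn\'{\i}k--Besicovitch theorem, cf.\
\citet{bugeaud04}.

\subsection{An Example with Three Bandits}

Let $(c^1,c^2,c^3)=(0,1,2)$, so that a seller may wait, sell one unit, or sell
a bundle of two. Let $H(s)=hs^2$ and $1/2<\rho<2/3$, and put
$\phi=\theta_1+\theta_3-2\theta_2$. An optimal path with endpoints below $1$
makes each sale as soon as its units are available. It remains to decide which
consecutive units to bundle.

Whole units become available at both $t$ and $t+1$ exactly when
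$1-\rho\le x_t<\rho$, and such pairs do not overlap. Bundling such a pair gains
$\phi-h(1+2x_t)$. Bundling any other pair costs at least $h(2+2\rho)$ in
storage. So for $h(3-2\rho)<\phi<h(1+2\rho)$, the optimal rule is to bundle
when
\[
1-\rho\le x_t<\frac{\phi-h}{2h}.
\]
Up to the rotation back to the start of the block, this is a threshold as in
Lemma \ref{lem:threshold}.

For instance, let $\rho=\sum_{j\ge0}2^{-4^j}=0.5625\ldots$. A partial sum with
large denominator $q$ is a convergent, and the next convergent has denominator
of order $q^3$. The next partial sum has denominator $q^4$. Hence $\omega=4$.
For every $h>0$ the optimal regret exponent is $1/8$, and no f-UF policy
exists.

\subsection{Other Reward Distributions}

The lower bound holds for Normal rewards with unknown variances, since that
model contains ours. More generally, Theorem \ref{th:lb} uses normality only
through \eqref{eq:chi} and continuity in $\theta$. Theorem \ref{th:ub} uses it
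only through sub-Gaussian tail bounds. Bernoulli rewards satisfy the tail
bounds with $\sigma_\alpha=1/2$, and they satisfy $E_{\theta(\lambda)}L^2\le C$
on compact subsets of $(0,1)^k$. In the example above with $h<1/2$, the set $O$
can be taken inside such a subset. So for that example Corollary \ref{cor:main}
also holds with Bernoulli rewards and $\Theta=(0,1)^3$.

\section{Conclusions}

With an arbitrarily small quadratic holding cost, the optimal order of regret
is set by the continued fraction of the replenishment rate. Above irrationality
exponent $3$, asymptotic optimality within the f-UF class has no content,
because the class is empty. This already happens with one resource and three
bandits. Our bounds determine the order of the regret but not its leading
constant. The parameters at which a policy fails are residual in an open set,
and we do not claim that they have positive measure. Irrational consumptions,
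and holding costs on several resources, remain open.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:connect}]
We need positive integers $n_\alpha$ with $\sum n_\alpha=m$ and
$\sum n_\alpha c^\alpha=s-s'+m\rho$. The $c^\alpha$ have greatest common
divisor $1$, so we can choose $n_2,\ldots,n_{k-1}\in\{1,\ldots,c^k\}$ that
satisfy the second equation modulo $c^k$. The two equations then give integers
$n_k=m\rho/c^k+O(1)$ and $n_1=m(1-\rho/c^k)+O(1)$, which are positive for large
$m$. Activate the bandits in increasing order of consumption. The stock is then
a concave function of time, so it is at least $\min\{s,s'\}\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:high}]
Concatenate paths of bounded length from Lemma \ref{lem:connect}, passing
through stocks below $1$. With $B=H(1+2\rho m_0)$ this gives
\begin{equation}\label{eq:base}
W_m(s,s')\ge-Bm-C_Y
\end{equation}
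under the hypotheses of Lemma \ref{lem:connect}, where $C_Y$ is a constant and
$C_1=0$. Choose $Y_1\ge1$ with $r-H(Y_1)\le-B-1$. Every period earns at most
$r$, and a period that ends with stock above $Y_1$ earns at most $-B-1$.

(ii) We may assume $Y\ge Y_1$. Suppose an optimal path has endpoints at most
$Y$ and all interior stocks above $Y_1$. Its value is at most $r-(B+1)(m-1)$,
so by \eqref{eq:base} its length is at most some $m_1(Y)$. Apply this to
subpaths. An optimal path with endpoints at most $Y$ and length above $m_1(Y)$
visits $[0,Y_1]$ within $m_1(Y)$ periods of each end. Consecutive visits are at
most $m_1(Y_1)$ apart. So $Y_0=Y_1+\rho\,m_1(Y_1)$ works.

(i) The second claim follows from \eqref{eq:base} with $Y=1$. For the first,
let $u\le u'$ be the first and last times in $[m_0(Y_1),m-m_0(Y_1)]$ with stock
at most $Y_1$. If there are none, the value is at most $-Bm+C$ and we are done.
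Otherwise the pieces before $u$ and after $u'$ have values at most $-Bu+C$ and
$-B(m-u')+C$. Replace them by optimal paths from $\{s\}$ to $s_u$ and from
$s_{u'}$ to $\{s'\}$. By \eqref{eq:base} this loses at most a constant.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:regen}]
Fix $\theta\in[0,r]^k$ and an integer $\bar Y>Y_0$. Put
$m_*=\max\{m_0(\bar Y),m_1(\bar Y)\}$. For $x\in[0,1)$ and $m\ge m_*$ define
the real matrix
\[
M(x,m)_{yz}=W_m\bigl(y+x,\ z+\{x+m\rho\}\bigr),
\qquad y,z\in\{0,\ldots,\bar Y-1\}.
\]
It is right continuous in $x$, since a small increase of $x$ changes no integer
part of a stock. All products below are max-plus products,
$(AB)_{yz}=\max_j(A_{yj}+B_{jz})$. By Lemma \ref{lem:high}(ii),
\begin{equation}\label{eq:cocycle}
M(x,m+m')=M(x,m)\,M(\{x+m\rho\},m'),\qquad m,m'\ge m_* .
\end{equation}
The matrices with $m\le2m_*$ are uniformly bounded. Splitting off a first or a
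last factor in \eqref{eq:cocycle} shows that, in every $M(x,m)$, two entries in
the same row or the same column differ by at most a constant $C_0$. Let
$\mathcal M$ be the set of all matrices with this property, taken modulo adding
a constant to all entries. It is compact and closed under products. Let
$\mathcal L\subset\mathcal M$ be the set of limits of sequences $M(x_l,m_l)$
with $m_l\to\infty$.

\emph{Step 1: an empty stock is sometimes strictly useful.} Let
$F(x)=M(x,m)_{00}$ with $m$ large. Between consecutive points $\{-a\rho\}$,
$0\le a\le m$, the set of admissible activation sequences is constant. The
value of each has derivative $-\sum_uH'(s_u)\le-\gamma m$ in $x$. This is
because one of any two consecutive stocks is at least
$\operatorname{dist}(\rho,\mathbb Z)$. On the other hand
$F(1-)=M(0,m)_{10}\ge F(0)-C_0$. So the jumps of $F$ at the points
$\{-a\rho\}$, $1\le a\le m$, sum to at least $\gamma m-C_0$.

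Let $x=\{-a\rho\}$ and $b=m-a$, and suppose first that $a,b\ge m_*$. Put
$P=M(x,a)$ and $Q=M(0,b)$. Time $a$ is the only time with phase $0$. Lowering
$x$ slightly therefore removes exactly the activation sequences with $s_a=0$.
By Lemma \ref{lem:high}(ii),
\begin{equation}\label{eq:flip}
M(x,m)_{yz}=\max_{j\ge0}(P_{yj}+Q_{jz}),\qquad
M(x-,m)_{yz}=\max_{j\ge1}(P_{yj}+Q_{jz}).
\end{equation}
So the jump is at most $2C_0$. If $a<m_*$ or $b<m_*$, split off the first or
the last $m_*$ periods in \eqref{eq:cocycle}. The short factor is bounded and
the other is continuous at $x$, so the jump is again bounded.

It follows that a fixed positive fraction of the jumps are at least $\gamma/2$.
As $m\to\infty$ we can therefore choose such jumps with $a,b\to\infty$. Passing
to a subsequence, we obtain limits $P,Q\in\mathcal L$ with
\begin{equation}\label{eq:jump}
P_{00}+Q_{00}>\max_{j\ge1}(P_{0j}+Q_{j0}).
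\end{equation}
The two matrices in \eqref{eq:flip} converge to elements $M^+$ and $M^-$ of
$\mathcal L$, given by the same formulas.

\emph{Step 2: all elements of $\mathcal L$ have isometric images.} Let
$\mathcal E$ be the space of row vectors in $\mathbb R^{\bar Y}$ modulo
constants, with norm $\|u\|=\max_yu_y-\min_yu_y$. Each $A\in\mathcal M$ acts by
the $1$-Lipschitz map $u\mapsto uA$. Let $K(A)$ be its image. Raising the
coordinates of $u$ that are below $\max_yu_y-C_0$ to that level does not change
$uA$. So $K(A)$ is the image of a closed ball. It is compact and connected, and
it contains the rows of $A$.

We claim that for $A,A'\in\mathcal L$ there are $B,B'\in\mathcal M$ with
$A'=BAB'$. By right continuity, for any $\delta>0$ there are $m$ and an
interval of phases $x$ on which $M(x,m)$ is within $\delta$ of $A$. Every orbit
of the rotation enters this interval with bounded gaps. By \eqref{eq:cocycle},
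every $M(x',m')$ with $m'$ large is a product of three elements of
$\mathcal M$ whose middle one is within $\delta$ of $A$. The claim follows by
compactness.

Since $K(A')\subset K(A)B'$, choosing preimages gives a map $K(A')\to K(A)$
that does not decrease distances. We now use a classical fact: a map of a
compact metric space into itself that does not decrease distances is a
surjective isometry \citep[Theorems 1.6.14 and 1.6.15]{bbi01}. Composing in
both orders, we obtain:
\begin{quote}
$(*)$ For $A,A'\in\mathcal L$, every map $K(A)\to K(A')$ that does not decrease
distances is a surjective isometry.
\end{quote}

\emph{Step 3: the images are points.} Let $Q_j$ be row $j$ of $Q$. For
$v\in K(P)$ define, coordinatewise,
\[
\Phi^-(v)=\max_{j\ge1}(v_j+Q_j),\qquad
\Phi^+(v)=\max\{\Phi^-(v),\ v_0+Q_0\}=vQ .
\]
These are $1$-Lipschitz maps of $K(P)$ onto $K(M^-)$ and $K(M^+)$. Both images
lie in $K(Q)$, since $\Phi^-(v)=v'Q$ when $v'$ is $v$ with coordinate $0$ made
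very negative. By $(*)$ applied to the inclusions, both images equal $K(Q)$. By
$(*)$ applied to right inverses, both $\Phi^+$ and $\Phi^-$ are isometries of
$K(P)$ onto $K(Q)$.

Thus $\Gamma=\Phi^+\circ(\Phi^-)^{-1}$ is an isometry of $K(Q)$. It does not
increase the distance to $Q_0$, because
\begin{equation}\label{eq:trunc}
\Phi^+(v)-Q_0=\max\{\Phi^-(v)-Q_0,\ v_0\}.
\end{equation}
Every orbit of an isometry of a compact space returns arbitrarily close to its
starting point. Hence $\Gamma$ preserves the distance to $Q_0$.

Take $v$ to be row $0$ of $P$. By \eqref{eq:jump}, $v_0$ exceeds coordinate $0$
of $\Phi^-(v)-Q_0$. The truncation in \eqref{eq:trunc} would then strictly
reduce the norm of this vector, unless the vector is constant. So it is
constant, and $v_0+Q_0>\Phi^-(v)$ in every coordinate. This strict inequality
persists near $v$, so $\Phi^+$ is constant in $\mathcal E$ near $v$. Since
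$\Phi^+$ is injective and $K(P)$ is connected, $K(P)=\{v\}$. Every row of $P$
therefore equals $v$ up to a constant, and
\begin{equation}\label{eq:strict}
P_{y0}+Q_{0z}>P_{yj}+Q_{jz}\qquad\text{for all }y,z\text{ and all }j\ge1 .
\end{equation}

\emph{Step 4: conclusion.} The finitely many strict inequalities
\eqref{eq:strict} hold for $M(\{-a\rho\},a)$ and $M(0,b)$ for some finite
$a,b$. They persist for $M(\{x-a\rho\},a)$ and $M(x,b)$, for all $x$ in some
interval $[0,\eta)$ and all parameters near $\theta$.

Consider an optimal path for such a parameter, with endpoints at most $Y$. Let
$u$ be a time with $\{s_u\}<\eta$, at distance at least $m_1(Y)+a+b$ from both
ends. The stocks at $u-a$, $u$ and $u+b$ are at most $Y_0$. Optimality of the
subpath from $u-a$ to $u+b$ and \eqref{eq:strict} force
$\lfloor s_u\rfloor=0$. A finite cover of $[0,r]^k$ by such neighborhoods gives
uniform constants.
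\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:threshold}]
We first find two parameters whose optimal paths have different average stocks.
Take bandits $\alpha,\beta$ with $c^\alpha<\rho<c^\beta$ and put
$d=c^\beta-c^\alpha$. Give them mean $1+\lambda$, and give all other bandits
mean $1$. The path from $0$ that uses $\beta$ when feasible, and $\alpha$
otherwise, has its stock in $[0,d)$. This stock follows an irrational rotation
modulo $d$, so its average holding cost tends to $\bar H=d^{-1}\int_0^dH$.

Take an optimal path of length $m$ from $0$ to $x_m$. Let $p$ be its fraction
of activations outside $\{\alpha,\beta\}$, and let $\langle\cdot\rangle$ denote
a time average along it. Below, $o(1)$ refers to $m\to\infty$ followed by
$\lambda\to\infty$. Comparing the two paths by Lemma \ref{lem:high}(i) gives
\[
\lambda p+\langle H(s_t)\rangle\le\bar H+o(1).
\]
In particular $p=o(1)$. The remainder $y_t\in[0,d)$ of $s_t$ modulo $d$ follows
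the same rotation, with at most $pm$ interruptions. By uniform
equidistribution, $\langle y_t\rangle=d/2+o(1)$ and
$\langle H(y_t)\rangle=\bar H+o(1)$. Since
$H(s_t)-H(y_t)\ge h_2d\,(s_t-y_t)\ge0$, we get $\langle s_t\rangle=d/2+o(1)$.

As the consumptions take three distinct values, there are two such pairs with
different $d$. For large $\lambda$ they give parameters $\theta^1,\theta^2$
whose optimal paths have average stocks at least $1/4$ apart for all large $m$.
Choose $r$ with $\theta^1,\theta^2\in(0,r)^k$.

On the product of the interior of a cell with $(0,r)^k$, the function
$\Omega(x,\theta)=v^*(x,\theta)+\ell H(x)$ is a maximum of finitely many affine
functions, by \eqref{eq:affine}. Its regions of linearity are polyhedra.
Suppose that, for some cell, two regions share a facet and their affine
functions differ by $ax+b\cdot\theta+a_0$ with $a\ne0$ and $b\ne0$. Put
$\tau(\theta)=-(b\cdot\theta+a_0)/a$. Let $O$ be the projection of the relative
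interior of the facet to the $\theta$ coordinates, and choose $\xi$ with
$b\cdot\xi=-a$. The lemma then holds with $\kappa=|a|$.

Suppose there is no such facet. Then each facet either lies in a hyperplane
$x=\text{const}$, or has the same $\partial_x\Omega$ on both sides. On each open
slab between these finitely many hyperplanes, any two regions are linked by a
chain of facets, so $\partial_x\Omega$ is constant there. Every pattern that is
optimal at a point of the slab has this slope. By \eqref{eq:affine} and
$h_2>0$, all these patterns have the same $\sum_ue_u$. So, apart from finitely
many phases, the sum of the stocks over a block is the same for $\theta^1$ and
$\theta^2$. Their average stocks then differ by $O(1/m)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
By \eqref{eq:cf}, any $q_l$ consecutive phases are $1/(2q_l)$ separated. So the
interval contains at most $(N/q_l+1)(2q_l/\sqrt N+1)$ of the $N$ phases. For
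$l=j$ this is at most $6N/q_j$. For $l=j+1$ it is at most
$3\sqrt N(1+q_{j+1}/N)$. This proves the first claim.

For fixed $j$, the quantities $\sqrt N/q_j$ and $q_{j+1}/N$ are geometric along
$N=2^i$, and they cross at $N=(q_jq_{j+1})^{2/3}$. The sum of their minimum over
$N\le2n$ is therefore at most $C\min\{\sqrt n,(q_jq_{j+1})^{1/3}\}/q_j$. Only
indices with $q_j^2\le2n$ occur. At most two of them have $q_j^2>n$, and these
contribute $O(1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:Z}]
We use the peeling argument of \citet{ab09}. Let
$S_m=m(\bar X_{\alpha,m}-\theta_\alpha)$. If $Z_N>z$, then for some $\alpha$,
some $l\ge1$ and some $m\in(N2^{-l},N2^{1-l}]$,
\[
|S_m|>6\sigma_\alpha\sqrt{N2^{-l}\,l\log2}+2^{-l}\sqrt N\,z .
\]
The maximal inequality
$P(\max_{m\le n}|S_m|>a)\le2\exp(-a^2/(2n\sigma_\alpha^2))$ gives
\[
P_\theta(Z_N>z)\le\sum_\alpha\sum_{l\ge1}2^{1-9l}
\exp\bigl(-2^{-l-2}z^2/\sigma_\alpha^2\bigr).
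\]
Multiplying by $2z$ and integrating, we get
$E_\theta Z_N^2\le8\sum_\alpha\sigma_\alpha^2\sum_{l\ge1}2^{-8l}$.
\end{proof}

\end{document}
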